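# Quantum de Finetti Theorems with Prescribed Spectrum under Local Measurements

Claude

*Autonomous unpublished manuscript*

## Abstract

Brandão and Harrow showed that $l$ out of $k$ permutation-invariant quantum systems look, under local measurements, like a mixture of i.i.d. states once $k\gg l^2\ln d$, where $d$ is the local dimension. The states in their mixture can be mixed even when the systems are bosons. We ask whether the mixture can be made to reflect the symmetry type of the global state, and show that it can.

For bosons, a mixture of *pure* i.i.d. states reproduces the one-body marginal exactly, and every one-way adaptive local measurement up to error $17\,l\sqrt{\ln d/(k-l+1)}$. For a state belonging to an arbitrary Young diagram $\lambda$, all states in the mixture can be given spectrum exactly $\lambda/k$, with error $O(l(\ln d/k)^{1/7})$ under the same measurements. There are four applications.

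- A verifier who measures $m$ identical pure $n$-qubit proofs one after another, with outcomes of any polynomial length, can be simulated in $\mathsf{QMA}$ with $O(m^2n^2/\varepsilon^2)$ proof qubits and soundness loss $\varepsilon$.
- A polynomial of bidegree $(l,l)$ defined by a one-way local test can be maximized over a single complex sphere in $\mathbb C^d$, to error $\varepsilon$, at level $O(l^2\ln d/\varepsilon^2)$ of an eigenvalue hierarchy.
- For $N$ mean-field bosons on $d$ sites with a pair potential bounded by one, Hartree theory gives the energy per particle to within $17\sqrt{\ln d/(N-1)}$, uniformly in the one-body Hamiltonian.
- Distinguishing a known mixed state with eigenvalues $s_1\ge s_2\ge\cdots$ from all pure states takes $\Theta\big((\sum_{j\ge2}s_j^2)^{-1/2}\big)$ copies, for every class of measurements from non-adaptive local to PPT.

The main tool is a matrix martingale that moves the spectrum of a state along a prescribed path while changing the local statistics of its tensor powers very little.

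## 1 Background

The quantum de Finetti theorem has two standard forms. For a permutation-invariant state of $k$ systems, the marginal on $l\ll k$ systems is close to a mixture of tensor powers $\sigma^{\otimes l}$. For a state supported on the symmetric subspace, the states $\sigma$ can be taken to be pure [HM76, CKMR07]. The second form is the one that connects Bose gases to Hartree theory, and symmetric extensions to optimization over a sphere. In trace norm its error is $O(dl/k)$ [CKMR07]. The dependence on $d$ has recently been improved [JWX26], but it remains polynomial.

Brandão and Harrow [BH13], following [BCY11], obtained logarithmic dependence on $d$ by comparing states only through local measurements. Li and Smith [LS15] allowed each measurement to depend on all earlier outcomes, and two recent papers allow fully interactive protocols [Full26, Unent26]. These are theorems of the first form. The Brandão–Harrow argument measures some systems and keeps the conditional one-body marginal, which is usually mixed.

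The difference matters, because local measurements can detect mixedness. Measure the same random Pauli observable on two copies of a qubit. The product of the outcomes has mean $1/3$ for every pure state and mean $0$ for the maximally mixed state. So a bound valid for all pure tensor powers need not hold for the mixture supplied by [BH13].

This shapes the applications. In [BH13], proof systems with identical proofs must be sound against mixed states, and polynomials are optimized over a product of spheres. The same obstacle arises for Bose gases [Rou20], and is pointed out in recent work on pure proofs [GJL+26].

We ask whether the obstacle is real. More generally, Schur–Weyl duality sorts permutation-invariant states by Young diagrams, with bosons corresponding to a single row. When $k$ is much larger than $d^2$, the normalized diagram approximates the spectrum of $\sigma$ [KW01, OW16]. *Can the de Finetti measure still be placed on that spectrum when $k$ is only logarithmic in $d$?*

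## 2 Results

The answer is yes for every diagram. For bosons it costs only a constant factor over the bound of [BH13]. The applications are as follows.

**Identical Pure Proofs:** Promising that identical proofs are pure gives a one-way local verifier at most a quadratic saving in proof length over $\mathsf{QMA}$ (Section 2.2).

**Polynomials on One Sphere:** Positive polynomials arising from one-way local tests have sum-of-squares certificates of degree logarithmic in the number of variables (Section 2.3).

**Mean-Field Bosons:** The error of Hartree theory can be bounded with no dependence on the one-body Hamiltonian (Section 2.4).

**Purity Testing:** We find, for each mixed state, the number of copies needed to distinguish it locally from all pure states (Section 2.5).

**Notation:** Let $A=\mathbb C^d$ with $d\ge2$. For a permutation-invariant state $\rho$, write $\rho_l$ for its marginal on $l$ systems. A state is *bosonic* if it is supported on the symmetric subspace $\vee^kA$. We write $\psi$ for both a unit vector and its projector. The entropy $S$, relative entropy $D$ and mutual information $I$ use natural logarithms.

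Spectra are listed in decreasing order. A probability vector $\alpha$ *majorizes* $s$ if $\sum_{i\le j}\alpha_i\ge\sum_{i\le j}s_i$ for all $j$. The entrywise positive part of $x$ is $x_+$. If $\sigma$ has spectrum $s$, put
$$\delta(\sigma)=\Big(\sum_{j\ge2}s_j^2\Big)^{1/2}.$$

For Hermitian $X$ on $A^{\otimes l}$, let $\|X\|_{\rm LO}$ be the supremum of $\sum_y|\operatorname{tr}M_yX|$ over products $\{M_y\}$ of single-system POVMs. Define $\|X\|_{{\rm LOCC}_1}$ likewise for protocols that measure systems $1,\dots,l$ in turn, choosing each POVM from the earlier outcomes. For permutation-invariant $X$, this dominates the norm in Theorem 2 of [BH13]. Finally, let
$$\|X\|_{\rm PPT}=\max\{\operatorname{tr}OX:\ O=O^\dagger,\ \|O^{\Gamma_L}\|_\infty\le1\text{ for all }L\subseteq[l]\},$$
where $\Gamma_L$ transposes the systems in $L$. The constraint does not depend on the basis used for transposition. Partial transposes of separable POVMs are POVMs, so this norm dominates every LOCC test. In particular,
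$$\|X\|_{\rm LO}\le\|X\|_{{\rm LOCC}_1}\le\|X\|_{\rm PPT}\le\|X\|_1 .$$

### 2.1 De Finetti Theorems that Respect the Symmetry Type

**Theorem 1.** *Let $\rho$ be a bosonic state on $A^{\otimes k}$ and let $2\le l\le k$. There is a probability measure $\nu$ on pure states such that $\int\psi\,\nu(d\psi)=\rho_1$ and*
$$\Big\|\rho_l-\int\psi^{\otimes l}\,\nu(d\psi)\Big\|_{{\rm LOCC}_1}\le17\,l\sqrt{\frac{S(\rho_1)}{k-l+1}}\le17\,l\sqrt{\frac{\ln d}{k-l+1}} .$$

Small error requires $k=\Omega(l^2)$ in general. Indeed, for $d=k$ the symmetrization of $|1,2,\dots,k\rangle$ never gives a repeated outcome in the standard basis. Every i.i.d. source on $k$ letters gives one with constant probability once $l^2\ge k$.

For a Young diagram $\lambda$ with $k$ boxes, let $\mathcal H_\lambda\subseteq A^{\otimes k}$ be the corresponding isotypic subspace for permutations of the systems.

**Theorem 2.** *Let $\rho$ be a permutation-invariant state on $A^{\otimes k}$ and let $2\le l\le k$.*

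1. *Suppose $\rho$ is supported on the sum of the $\mathcal H_\lambda$ with at most $r$ rows. There is a probability measure $\nu$ on states of rank at most $r$, with mean $\rho_1$, such that*
$$\Big\|\rho_l-\int\omega^{\otimes l}\,\nu(d\omega)\Big\|_{{\rm LOCC}_1}\le17\,l\sqrt{\frac{2\ln d}{k-l+1}} .$$
2. *Suppose $\rho$ is supported on a single $\mathcal H_\lambda$. There is a probability measure $\nu$ on states with spectrum exactly $\lambda/k$ such that, for an absolute constant $C$,*
$$\Big\|\rho_l-\int\omega^{\otimes l}\,\nu(d\omega)\Big\|_{{\rm LOCC}_1}\le C\,l\Big(\frac{\ln d}{k}\Big)^{1/7}.$$

Taking $r=d$ in part 1 gives back the quantum multipartite bounds of [BH13, LS15], up to a constant.

Both theorems rest on a statement about a single state. By Uhlmann's majorization theorem, $\sigma$ is an average of states with spectrum $\alpha$ exactly when $\alpha$ majorizes the spectrum of $\sigma$. We need an average that is hard to detect locally, even with many copies of the same sample.

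**Theorem 3.** *Let $\sigma$ be a state with spectrum $s$.*

1. *If $\alpha$ majorizes $s$, there is a probability measure $\nu$ on states with spectrum $\alpha$, with mean $\sigma$, such that for every $l$,*
$$\Big\|\sigma^{\otimes l}-\int\omega^{\otimes l}\,\nu(d\omega)\Big\|_{\rm PPT}\le2l\,\|(s-\alpha)_+\|_2 .$$
*In particular, an ensemble of pure states achieves error $2l\,\delta(\sigma)$.*
2. *There is an absolute constant $c>0$ such that, for every $l\ge2$ and every bosonic state $\rho$ on $A^{\otimes l}$,*
$$\|\sigma^{\otimes l}-\rho\|_{\rm LO}\ge c\min\{1,\,l^2\delta(\sigma)^2\}.$$

Together, the two parts say that a tensor power which looks bosonic also looks like a mixture of pure tensor powers. The loss depends on neither $d$ nor $l$.

**Corollary 4.** *Let $l\ge2$ and let $\|\cdot\|_*$ be a norm between $\|\cdot\|_{\rm LO}$ and $\|\cdot\|_{\rm PPT}$. Suppose a bosonic state on $A^{\otimes l}$ has a decomposition into states $\rho=\sum_xp_x\rho_x$ with $\sum_xp_x\|\rho_x-\sigma_x^{\otimes l}\|_*\le\varepsilon$ for some states $\sigma_x$. Then $\rho$ is within $O(\sqrt\varepsilon)$, in $\|\cdot\|_*$, of a mixture of pure tensor powers.*

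We do not verify this hypothesis for two-way protocols. Our unconditional de Finetti theorems are for ${\rm LOCC}_1$.

**Proof idea:** After some systems are measured, the rest look like copies of a mixed state $\sigma$. We cannot expect $\sigma$ to be nearly pure, since far fewer than $d$ systems have been measured. However, two bosons never form a singlet, while two copies of $\sigma$ sometimes do. A local test based on this fact shows that $\delta(\sigma)^2$ is at most a constant times the remaining measured mutual information. Thus $\sigma$ has one leading eigenvalue and a tail that may be heavy but must be thinly spread.

We then add small random off-diagonal entries to $\sigma$. Eigenvalue repulsion carries the tail into the leading eigenvalue. On $l$ copies, each step creates about $l^2$ pair terms. After a partial transposition these are orthogonal in a suitable weighted inner product, so their total effect grows only like $l$.

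**Relation to previous work:** The conditioning step (Lemma 9) is that of [BH13, LS15], run with two block sizes at once. Dimension-free approximations by pure tensor powers are known in Hilbert–Schmidt norm (see [Miy26]), but that norm does not control local tests with many outcomes. Gay et al. [GJL+26] handle pure proofs by a different method, argmax rounding.

Our martingale is a variant of Dyson's Brownian motion [Dys62], analyzed by Lindeberg's replacement method. Bounding local distinguishability through a partial transpose is standard in data hiding [DLT02, EW02]. In Lemma 11, the combination of a content sum with majorization follows the analysis of spectrum estimation by O'Donnell and Wright [OW16].

### 2.2 Identical Pure Proofs

Write $\mathsf{QMA}_q(c,s)$ for $\mathsf{QMA}$ with a $q$-qubit proof, completeness $c$ and soundness $s$. We ignore exponentially small errors from the choice of gate set.

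**Corollary 5.** *Suppose a problem has a polynomial-time ${\rm LOCC}_1$ verifier whose proof is promised to be $\psi^{\otimes m}$ for a pure $n$-qubit state $\psi$. Let its completeness and soundness under this promise be $c$ and $s$. Then, for any inverse-polynomial or constant $\varepsilon\in(0,1)$, the problem is in $\mathsf{QMA}_{O(m^2n^2/\varepsilon^2)}(c,s+\varepsilon)$.*

Kamminga and Rudolph [KR24] introduced a model of this kind, in which the copies are measured separately and each gives logarithmically many bits. Gay et al. [GJL+26] proved that it equals $\mathsf{QMA}$. Corollary 5 permits long outcomes and adaptive measurements, and bounds the overhead quadratically.

It also extends the optimality result of [BH13] for the Chen–Drucker protocol [CD10] to pure proofs. A constant-gap protocol of this type for 3-SAT on $N$ variables with $mn\le N^{1/2-\eta}$ would give, by [MW05], a quantum algorithm running in time $\exp(O(N^{1-2\eta}))\operatorname{poly}(N)$.

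### 2.3 Polynomials on One Sphere

Let $O=\sum_yc_yM_y$, where $\{M_y\}$ is an ${\rm LOCC}_1$ measurement on $A^{\otimes l}$ and $c_y\in[-1,1]$. Put $p(z)=\langle z^{\otimes l}|O|z^{\otimes l}\rangle$ for $z\in\mathbb C^d$.

**Corollary 6.** *For $k\ge l\ge2$, let $\Lambda_k$ be the largest eigenvalue of the compression of $O\otimes I$ to $\vee^kA$. Then*
$$0\le\Lambda_k-\max_{\|z\|=1}p(z)\le17\,l\sqrt{\frac{\ln d}{k-l+1}} .$$
*If $p\ge\varepsilon>0$ on the unit sphere and $k\ge l+289\,l^2\ln d/\varepsilon^2$, then $\|z\|^{2(k-l)}p(z)$ is a sum of squared moduli of holomorphic forms.*

For this class of polynomials, the second statement is a version of Quillen's theorem [Qui68] with degree logarithmic in $d$. The corresponding result of [BH13] assigns an independent unit vector to each tensor factor and uses $O(l^4\ln d/\varepsilon^2)$ levels.

### 2.4 Mean-Field Bosons

Let $h$ be any Hermitian operator on $A$, with least eigenvalue $h_0$. Let $W=\sum_{x,y}w(x,y)|xy\rangle\langle xy|$, with $w$ real and symmetric and $|w|\le1$. Let $E_N$ be the least eigenvalue on $\vee^NA$ of
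$$H_N=\sum_ah_a+\frac1{N-1}\sum_{a<b}W_{ab}.$$
The Hartree energy is $e_{\rm H}=\min_\psi\big[\operatorname{tr}h\psi+\frac12\operatorname{tr}W\psi^{\otimes2}\big]$, with the minimum taken over pure states.

**Corollary 7.** *For $N\ge2$ and every $\beta>0$,*
$$0\le e_{\rm H}-\frac{E_N}N\le17\sqrt{\frac{\min\{\ln d,\ \beta+\ln\operatorname{tr}e^{-\beta(h-h_0)}\}}{N-1}} .$$

There is no assumption on the sign of $w$, on uniqueness of the minimizer, or on magnetic fields in $h$. A mixed-state de Finetti theorem gives a lower bound in terms of the minimum over density matrices. That minimum can be strictly smaller, as is known for rotating gases [Sei03].

### 2.5 Purity Testing

**Corollary 8.** *Let $\sigma$ be a known mixed state. Given copies of a state that is either $\sigma$ or an unknown pure state, deciding which with probability $2/3$ requires at least $1/(3\delta(\sigma))$ copies for PPT measurements. Randomized non-adaptive local measurements succeed with $O(1/\delta(\sigma))$ copies.*

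With the swap test, $O(1/\sum_{j\ge2}s_j)$ copies suffice. Locality therefore replaces the $\ell_1$ norm of the tail by its $\ell_2$ norm. For $\sigma=I/d$, the $\Theta(\sqrt d)$ bound for single-copy measurements is due to Chen, Cotler, Huang and Li [CCHL21], and Harrow [Har23] proved lower bounds for PPT measurements.

## 3 Proof of Theorem 1

This section and the next use part 1 of Theorem 3, which is proved independently in Section 5.

For a permutation-invariant state $\rho$ on at least $j+1$ systems, let $J_j(\rho)$ be the supremum of $I(A_{j+1}:Y)$, where $Y$ is the outcome of a POVM on the first $j$ systems. Suppose a product measurement gives the distribution $P$ on $\rho_2$ and $Q$ on $\rho_1\otimes\rho_1$. By data processing,
$$D(P\|Q)\le J_1(\rho).\tag{1}$$

**Lemma 9.** *Let $\rho$ be permutation-invariant on $k$ systems, let $l\ge2$, and let $m$ be an integer with $1\le m\le k-l+1$. Put $\eta=S(\rho_1)/m$. There is a measurement on $t<m$ systems whose conditional states $\rho^x$ on the other systems, with one-body marginals $\sigma_x$, satisfy*
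$$\mathbb E_xJ_1(\rho^x)\le\eta,\qquad \mathbb E_x\|\rho^x_l-\sigma_x^{\otimes l}\|_{{\rm LOCC}_1}\le(l-1)\sqrt{2\eta}.$$

*Proof.* Start with nothing measured. Suppose that $\mathbb E_xJ_j(\rho^x)>j\eta$ for some $j\in\{1,l-1\}$. Then measure $j$ more systems, choosing the POVM from $x$ so that $\mathbb E_xS(\sigma_x)$ falls by more than $j\eta$. The conditional states remain permutation-invariant.

The total fall is at most $S(\rho_1)=m\eta$. Hence fewer than $m$ systems are ever measured, and at least $l$ always remain. When the process stops,
$$\mathbb E_xJ_1(\rho^x)\le\eta,\qquad\mathbb E_xJ_{l-1}(\rho^x)\le(l-1)\eta.$$

Fix $x$ and a one-way protocol. Let $P$ and $Q$ be the laws of its outcomes $Y_1,\dots,Y_l$ on $\rho^x_l$ and on $\sigma_x^{\otimes l}$. Given $Y_{<j}$, the same POVM is applied to the conditional state of $A_j$ in the first case and to $\sigma_x$ in the second. The chain rule and data processing give
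$$D(P\|Q)\le\sum_{j=2}^lI(A_j:Y_{<j})\le(l-1)J_{l-1}(\rho^x).$$
Pinsker's inequality and concavity of the square root finish the proof. ∎

The next lemma uses a decomposition that will reappear in Section 5. Let $e_1,e_2,\dots$ be an eigenbasis of $\sigma$ with eigenvalues $s_1\ge s_2\ge\cdots$, adding a dimension with eigenvalue zero if $d$ is odd. *Block $b$* is the span of $e_{2b-1}$ and $e_{2b}$. Put
$$p_b=s_{2b-1}+s_{2b},\qquad q_b=\frac{s_{2b-1}s_{2b}}{p_b^2}\le\frac14,$$
with $q_b=0$ if $p_b=0$. Since the eigenvalues decrease,
$$p_bq_b\ge\frac{s_{2b}}2,\qquad\sum_bs_{2b}^2\ge\frac{\delta(\sigma)^2}2 .\tag{2}$$

**Lemma 10.** *If $\rho$ is bosonic on at least two systems and $\rho_1=\sigma$, then $\delta(\sigma)^2\le56\,J_1(\rho)$.*

*Proof.* On each of two systems, measure the block and then an independent, uniformly random one of the three Pauli observables of that block. Let $P$ and $Q$ be the outcome laws on $\rho_2$ and on $\sigma\otimes\sigma$.

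Let $z_b=0$ unless both systems land in block $b$. If they do, let $z_b=1$ when the chosen observables differ, and $z_b=1-9xx'$ when they agree, where $x,x'\in\{\pm1\}$ are the results.

The mean of $z_b$ is the expectation of $I\otimes I-X\otimes X-Y\otimes Y-Z\otimes Z$ within block $b$. This operator is four times the singlet projector. Therefore
$$\mathbb E_Pz_b=0,\qquad\mathbb E_Qz_b=4p_b^2q_b,\qquad\mathbb E_Qz_b^2=28p_b^2-2(s_{2b-1}-s_{2b})^2\le28p_b^2 .$$

Put $g=-\frac1{14}\sum_bq_bz_b$. At most one term is nonzero, so $|g|\le1$ and $e^g\le1+g+g^2$. The variational formula for relative entropy gives
$$D(P\|Q)\ge\mathbb E_Pg-\ln\mathbb E_Qe^g\ge-\mathbb E_Qg-\mathbb E_Qg^2\ge\frac17\sum_bp_b^2q_b^2 .$$
By (2), this is at least $\delta(\sigma)^2/56$. Now apply (1). ∎

*Proof of Theorem 1.* Apply Lemma 9 with $m=k-l+1$. The states $\rho^x$ average to a bosonic state, so each is bosonic. Lemma 10 gives $\mathbb E_x\delta(\sigma_x)\le\sqrt{56\eta}$.

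Let $\nu_x$ be the pure ensemble for $\sigma_x$ from Theorem 3, and put $\nu=\mathbb E_x\nu_x$. Its mean is $\mathbb E_x\sigma_x=\rho_1$. By the triangle inequality, the error is at most
$$(l-1)\sqrt{2\eta}+2l\sqrt{56\eta}\le17\,l\sqrt\eta .\qquad∎$$

## 4 Proof of Theorem 2

We use Schur–Weyl duality, $(\mathbb C^d)^{\otimes n}=\bigoplus_\kappa U^d_\kappa\otimes V_\kappa$. Here $\kappa$ runs over diagrams with $n$ boxes and at most $d$ rows, and $V_\kappa$ is a real irreducible representation of the symmetric group. We also use three standard facts [FH91].

- **(a)** On restriction to the permutations of a subset, $V_\lambda$ contains only diagrams $\kappa$ with $\kappa_i\le\lambda_i$ for all $i$.
- **(b)** If $F_{ab}$ swaps systems $a$ and $b$, then $\sum_{a\ne b}F_{ab}$ acts on $\mathcal H_\kappa$ as the scalar $\sum_i\kappa_i(\kappa_i-2i+1)$.
- **(c)** If $\Pi$ is a projector of rank $j$, then $\sum_a\Pi_a\le\kappa_1+\dots+\kappa_j$ on $\mathcal H_\kappa$. This holds because $\kappa$ majorizes every weight of $U_\kappa^d$.

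*Part 1.* We may assume $r\le d$. By Schur's lemma, $\rho=\bigoplus_\lambda\rho_\lambda\otimes I/\dim V_\lambda$ with $\rho_\lambda\ge0$. Let $\Phi_\lambda$ be the maximally entangled vector in $V_\lambda\otimes V_\lambda$ fixed by simultaneous permutations. Let $\xi_\lambda$ be any state on $U^r_\lambda$. This space is nonzero for every $\lambda$ that occurs.

Then $\bigoplus_\lambda\rho_\lambda\otimes\Phi_\lambda\otimes\xi_\lambda$ is a bosonic extension of $\rho$ to $(A\otimes\mathbb C^r)^{\otimes k}$. Apply Theorem 1 in dimension $dr\le d^2$ and trace out the factors $\mathbb C^r$. ∎

For part 2 we need a replacement for Lemma 10.

**Lemma 11.** *Let $\tau$ be a permutation-invariant state on $n\ge2$ systems, supported on diagrams contained in $\lambda$. Let $s$ be the spectrum of $\tau_1$ and put $J=J_1(\tau)$. Then $\sum_{i\le j}s_i\le\sum_{i\le j}\lambda_i/n$ for every $j$. Moreover, for every integer $r\ge1$,*
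$$\|(s-\lambda/n)_+\|_2^2\le6\sqrt{rJ}+2rJ+\frac{2r}n+\frac1r .$$

*Proof.* The first claim follows from (c). For the second, suppose first that $r\le d$, and let $\Pi$ project onto the first $r$ eigenvectors of $\tau_1$. Write $s'=(s_1,\dots,s_r)$.

We begin by showing that
$$\operatorname{tr}[F\,\Pi^{\otimes2}\tau_2]\le\|s'\|_2^2+6\sqrt{rJ}+2rJ.\tag{3}$$
Since $D(P\|Q)\ge\sum_y(\sqrt{P(y)}-\sqrt{Q(y)})^2$, inequality (1) gives
$$\big|\sqrt{P(E)}-\sqrt{Q(E)}\big|\le\sqrt J$$
for every event $E$ of a product measurement.

Measure both systems in the same Haar-random basis of the range of $\Pi$, with one extra outcome for $I-\Pi$. The event that both give the same basis vector has average effect $(I+F)\Pi^{\otimes2}/(r+1)$. Let $\pi$ and $\pi_0$ be its average probabilities on $\tau_2$ and on $\tau_1^{\otimes2}$. Then $\pi_0\le2/(r+1)$, and concavity gives $\pi-\pi_0\le2\sqrt{\pi_0J}+J$. The event with effect $\Pi^{\otimes2}$ has probabilities differing by at most $2\sqrt J$. Hence
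$$\operatorname{tr}[F\,\Pi^{\otimes2}(\tau_2-\tau_1^{\otimes2})]\le2\sqrt{2(r+1)J}+(r+1)J+2\sqrt J,$$
which implies (3).

Now measure $\{\Pi,I-\Pi\}$ on all $n$ systems, and let $T$ be the set of systems giving $\Pi$. Then measure the Young diagram $\kappa$ of the systems in $T$. It has at most $r$ rows. The projector for a given $T$ commutes with permutations of $T$, so (a) gives $\kappa_i\le\lambda_i$ with probability one.

On the subspace labelled by $T$, the operator $\sum_{a\ne b}F_{ab}\Pi_a\Pi_b$ is the sum of the swaps within $T$. By (b),
$$n(n-1)\operatorname{tr}[F\,\Pi^{\otimes2}\tau_2]=\mathbb E\sum_i\kappa_i(\kappa_i-2i+1)\ge\mathbb E\|\kappa\|_2^2-2rn.\tag{4}$$

For $j\le r$, the number of systems in the span of the first $j$ eigenvectors is an observable commuting with this measurement. By (c), $\sum_{i\le j}s_i\le\mathbb E\sum_{i\le j}\kappa_i/n$. Since $s'$ is decreasing and nonnegative, summation by parts gives $\langle s',\mathbb E\kappa/n\rangle\ge\|s'\|_2^2$. With (3) and (4), this yields
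$$\sum_{i\le r}(s_i-\lambda_i/n)_+^2\le\mathbb E\|s'-\kappa/n\|_2^2\le\mathbb E\|\kappa/n\|_2^2-\|s'\|_2^2\le6\sqrt{rJ}+2rJ+\frac{2r}n .$$
The remaining coordinates contribute at most $\sum_{i>r}s_i^2\le1/r$. If $r>d$, use the last display with $d$ in place of $r$. ∎

*Part 2.* All implied constants here are absolute. Put $u=\ln d/k$ and $m=\lceil ku^{1/7}\rceil$. The error never exceeds $2$, so we may assume that $lu^{1/7}$ is smaller than a fixed small constant. Since $1/k\le u/\ln2$, we then have $l,m\le k/2$ and $m/k=O(u^{1/7})$.

Apply Lemma 9, for which $\eta\le u^{6/7}$, and put $n=k-t\ge k/2$. By (a), each $\rho^x$ satisfies the hypothesis of Lemma 11. Let $s^x$ be the spectrum of $\sigma_x$. Taking $r=\lceil u^{-2/7}\rceil$ and averaging gives
$$\mathbb E_x\|(s^x-\lambda/n)_+\|_2^2=O(u^{2/7}).$$

Remove $t$ boxes from $\lambda$, always from the last nonempty row, to obtain a diagram $\mu$. Its partial sums are $\min\{n,\sum_{i\le j}\lambda_i\}$. So $\mu/n$ majorizes every $s^x$, by the first claim of Lemma 11. Also
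$$\mathbb E_x\|(s^x-\mu/n)_+\|_2\le O(u^{1/7})+t/n=O(u^{1/7}).$$
Theorem 3 replaces each $\sigma_x$ by an ensemble with spectrum $\mu/n$, at average cost $O(lu^{1/7})$.

Finally, change the eigenvalues of each state from $\mu/n$ to $\lambda/k$, keeping an eigenbasis. As $\|\mu/n-\lambda/k\|_1\le2t/k$, this moves its $l$-th tensor power by at most $2lt/k$ in trace norm. Adding the error from Lemma 9 gives $O(lu^{1/7})$ in total. ∎

## 5 Proof of Theorem 3

*Part 1.* We construct a flow of eigenvalue mass, realize it by a random walk, and bound the effect of each step.

**The flow.** The vectors $(\alpha-s)_+$ and $(s-\alpha)_+$ have equal totals and disjoint supports. Each partial sum of the first is at least the corresponding partial sum of the second. Matching their masses in order of index therefore gives numbers $f_{ij}\ge0$, for $i<j$, with
$$\sum_jf_{ij}=(\alpha_i-s_i)_+,\qquad\sum_if_{ij}=(s_j-\alpha_j)_+ .$$
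In particular,
$$\|f\|_2:=\Big(\sum_{i<j}f_{ij}^2\Big)^{1/2}\le\|(s-\alpha)_+\|_2 .\tag{5}$$

**The walk.** Assume for now that $s$ and $\alpha$ are strictly decreasing and positive. The entries and gaps of $s(t)=(1-t)s+t\alpha$ are then bounded away from zero on $[0,1]$. Fix a large integer $N$. In this part, implied constants may depend on $s,\alpha,d,l$, but not on $N$ or the step.

Put $\omega_0=\sigma$. Suppose $\omega=\omega_n$ has spectrum $w=s(n/N)$, and let $E_{ij}=|i\rangle\langle j|$ in its eigenbasis. Define
$$v_{ij}=f_{ij}(w_i-w_j),\qquad H=\sum_{i<j}\sqrt{v_{ij}}\,\big(\zeta_{ij}E_{ij}+\bar\zeta_{ij}E_{ji}\big),$$
where the $\zeta_{ij}$ are fresh independent uniform fourth roots of unity. By second-order perturbation theory for simple eigenvalues, the $i$-th eigenvalue of $\omega+N^{-1/2}H$ is
$$w_i+\frac1N\Big(\sum_{j>i}f_{ij}-\sum_{j<i}f_{ji}\Big)+O(N^{-3/2})=s_i\Big(\frac{n+1}N\Big)+O(N^{-3/2}).$$
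Let $\omega_{n+1}$ have the same eigenvectors as this matrix, and spectrum exactly $s((n+1)/N)$. Then
$$\omega_{n+1}=\omega+N^{-1/2}H+O(N^{-3/2}).$$

We have $\mathbb EH=0$ and
$$K:=\mathbb E\,H\otimes H=\sum_{i<j}v_{ij}\,(E_{ij}\otimes E_{ji}+E_{ji}\otimes E_{ij}).$$
Expanding the tensor power gives
$$\mathbb E[\omega_{n+1}^{\otimes l}\mid\omega_n]=\omega^{\otimes l}+\frac1N\Delta+O(N^{-3/2}),\qquad\Delta=\sum_{a<b}K_{ab}\otimes\omega^{\otimes([l]\setminus\{a,b\})}.\tag{6}$$

**One step.** We claim that
$$\|\Delta\|_{\rm PPT}\le2l\,\|f\|_2 .\tag{7}$$
For $L\subseteq[l]$, let $\Delta_L$ consist of the terms of $\Delta$ having exactly one of $a,b$ in $L$. For uniformly random $L$, we have $\Delta=2\,\mathbb E_L\Delta_L$. Hence
$$\|\Delta\|_{\rm PPT}\le2\,\mathbb E_L\|\Delta_L^{\Gamma_L}\|_1 .$$

Transpose in the eigenbasis of $\omega$. Then $\Delta_L^{\Gamma_L}=Z+Z^\dagger$, where
$$Z=\sum_{a\in L,\ b\notin L}\ \sum_{i<j}v_{ij}\,(E_{ji})_a\otimes(E_{ji})_b\otimes\omega^{\otimes([l]\setminus\{a,b\})}.$$
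Factor $Z=Y\,(\omega^{1/2})^{\otimes l}$, with
$$Y=\sum_{a\in L,\ b\notin L}\ \sum_{i<j}\frac{v_{ij}}{w_i}\,(E_{ji})_a\otimes(E_{ji})_b\otimes(\omega^{1/2})^{\otimes([l]\setminus\{a,b\})}.$$
The matrix $\omega^{1/2}$ and the off-diagonal units $E_{ji}$ are orthonormal in the Hilbert–Schmidt inner product. So the tensor products appearing in $Y$ are orthonormal too. Since $0\le v_{ij}/w_i\le f_{ij}$, the Cauchy–Schwarz inequality gives
$$\|Z\|_1\le\|Y\|_2\le\sqrt{|L|(l-|L|)}\,\|f\|_2\le\frac l2\|f\|_2 .$$
This proves (7).

**The limit.** The state $\omega_N$ has spectrum $\alpha$. Summing (6) over the $N$ steps gives
$$\mathbb E\omega_N=\sigma+O(N^{-1/2}),\qquad\|\mathbb E\omega_N^{\otimes l}-\sigma^{\otimes l}\|_{\rm PPT}\le2l\|f\|_2+O(N^{-1/2}).$$
The laws of $\omega_N$ live on a compact set and do not depend on $l$. By (5), any weak subsequential limit has the required properties for all $l$.

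For general $s$ and $\alpha$, fix a strictly decreasing positive probability vector $u$. Apply the result to $(1-\epsilon)s+\epsilon u$ and $(1-\epsilon)\alpha+\epsilon u$, in an eigenbasis of $\sigma$. Then take a weak subsequential limit as $\epsilon\to0$. ∎

*Part 2.* Write $\delta=\delta(\sigma)$ and use the blocks of Section 3. We describe two non-adaptive experiments whose scores have equal means on every bosonic state.

**The experiments.** Each experiment reveals the block of every system. Let $n_b$ be the number of systems in block $b$. Among occupied blocks, select the first one maximizing $(n_b-1)q_b$, and call the maximum $M$. Let $T$ be the set of systems in that block, let $n=|T|$, and let $q$ be its value of $q_b$. Put
$$\theta^2=\frac1{n(1+nq)} .$$
These choices affect only the classical processing of the outcomes.

1. Draw one uniform angle $\varphi$. Measure every system in the basis of vectors $(e_{2b-1}\pm e^{\mathrm i\varphi}e_{2b})/\sqrt2$, obtaining a block and a sign $x_a$. The score is
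$$g_1=\operatorname{Re}\prod_{a\in T}(1+\mathrm i\theta x_a).$$
2. Measure every system in the basis $\{e_j\}$. Let $w$ be the number of systems in $T$ that give the second vector of the block. The score is
$$g_2=\gamma(w):=\sum_{j\ge0}(-\theta^2)^j\binom wj\binom{n-w}j .$$

We have $|g_1|\le(1+1/n)^{n/2}\le\sqrt e$.

**Bosonic states.** Fix the block labels, and let $G$ be the observable on the $n$ qubits in $T$ that gives the mean of $g_1$. It commutes with permutations. Averaging over $\varphi$ makes it commute with the Hamming weight. On the symmetric subspace, $G$ is therefore diagonal in the Dicke basis, whose $w$-th vector is the uniform superposition of strings of weight $w$.

Expand the product defining $g_1$. A term preserves the weight of a string when it flips $j$ ones and $j$ zeros, and its coefficient is then $(-\theta^2)^j$. So the $w$-th diagonal entry is $\gamma(w)$. It follows that $|g_2|\le\sqrt e$.

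For a bosonic $\rho$, the conditional state of $T$ given the block labels is supported on the symmetric subspace. Thus $\mathbb E_\rho g_1=\mathbb E_\rho g_2$, and
$$\mathbb E_{\sigma^{\otimes l}}g_1-\mathbb E_{\sigma^{\otimes l}}g_2\le2\sqrt e\,\|\sigma^{\otimes l}-\rho\|_{\rm LO}.\tag{8}$$

**The state $\sigma^{\otimes l}$.** Given the labels, the signs $x_a$ are independent and unbiased, so $g_1$ has mean $1$. The weight $w$ is binomial, with success and failure probabilities whose product is $q$. Hence $g_2$ has mean
$$\sum_{0\le j\le n/2}(-1)^jc_j,\qquad c_j=\frac{n!}{j!^2\,(n-2j)!}(\theta^2q)^j .$$
For $j\ge1$ we have $c_{j+1}\le\frac14n^2\theta^2q\,c_j\le\frac14c_j$. Since $nq\le M+\frac14$, the conditional difference of means is at least
$$\frac34\cdot\frac{M}{1+nq}\ge\frac13\min\{1,M\}.$$
By (8), it remains to prove
$$\mathbb E\min\{1,M\}=\Omega\big(\min\{1,l^2\delta^2\}\big),\tag{9}$$
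where the $l$ labels are independent with law $(p_b)$.

For a set $B$ of blocks, let $R$ count the pairs of systems sharing a block in $B$. Its mean is $\mu=\binom l2\sum_{b\in B}p_b^2$. Separating identical, overlapping and disjoint pairs of pairs gives
$$\mathbb ER^2\le\mu+l(l-1)(l-2)\sum_{b\in B}p_b^3+\mu^2\le\mu+(2\mu)^{3/2}+\mu^2 .$$
The second moment method yields
$$\Pr[R>0]\ge\tfrac15\min\{1,\mu\}.\tag{10}$$

Call block $b$ *balanced* if $s_{2b}\ge s_{2b-1}/2>0$. In that case $q_b\ge2/9$. Suppose the balanced blocks contribute at least $\delta^2/4$ to $\sum_bs_{2b}^2$. Taking $B$ to be these blocks gives $\mu\ge l^2\delta^2/4$, and $R>0$ implies $M\ge2/9$. So (10) proves (9).

Otherwise, by (2), the unbalanced blocks contribute at least $\delta^2/4$. Along these blocks, $s_{2b}$ drops by at least a factor of two each time. Their contribution is therefore at most $\frac43s_2^2$, and $s_2^2\ge\frac3{16}\delta^2$. Now use only block $1$.

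- If $lp_1\le4$, then (10) gives $\Pr[n_1\ge2]\ge l^2p_1^2/80$. Hence $\mathbb E\min\{1,M\}\ge l^2p_1^2q_1/80\ge l^2s_2^2/80$.
- If $lp_1>4$, then the binomial variable $n_1$ is at least $\lfloor lp_1\rfloor$ with probability at least $1/2$. On that event, $M\ge lp_1q_1/2\ge ls_2/4$.

Both cases give (9). ∎

## 6 Proofs of the Corollaries

*Proof of Corollary 4.* We may assume $\varepsilon\le2$. Each $\rho_x$ of positive weight is bosonic. By Theorem 3, the PPT distance from $\sigma_x^{\otimes l}$ to a mixture of pure tensor powers is at most
$$2\min\{1,l\delta(\sigma_x)\}\le2\sqrt{\|\rho_x-\sigma_x^{\otimes l}\|_{\rm LO}/c}.$$
Averaging over $x$ gives total error at most $\varepsilon+2\sqrt{\varepsilon/c}$. ∎

*Proof of Corollary 5.* The case $m=1$ follows from convexity. For $m\ge2$, ask for $k=m+\lceil51m^2n/\varepsilon^2\rceil$ registers of $n$ qubits. Project onto their symmetric subspace, which can be done in polynomial time [BBD+97], and reject on failure. Otherwise run the original verifier on the first $m$ registers.

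An honest proof $\psi^{\otimes k}$ always passes the projection. On a no-instance, Theorem 1 bounds the acceptance probability, conditioned on passing, by
$$s+\frac{17m}2\sqrt{\frac{n\ln2}{k-m+1}}\le s+\varepsilon .\qquad∎$$

*Proof of Corollary 6.* The vectors $z^{\otimes k}$ give the lower bound on $\Lambda_k$. Theorem 1, applied to a top eigenvector, gives the upper bound.

For the second statement, apply the first to $-O$. It shows that the compression of $O\otimes I$ is positive semidefinite, so it equals $\sum_i|v_i\rangle\langle v_i|$ for some vectors $v_i$. Then $\|z\|^{2(k-l)}p(z)=\sum_i|\langle v_i|z^{\otimes k}\rangle|^2$. ∎

*Proof of Corollary 7.* Trial states $\psi^{\otimes N}$ give $E_N/N\le e_{\rm H}$. For a bosonic ground state $\rho$,
$$E_N/N=\operatorname{tr}h\rho_1+\tfrac12\operatorname{tr}W\rho_2 .$$
Apply Theorem 1 with $k=N$ and $l=2$. The mixture reproduces the first term exactly. It changes the second by at most $17\sqrt{S(\rho_1)/(N-1)}$, because $W$ is the mean of a local test with scores in $[-1,1]$. The energy of the mixture is at least $e_{\rm H}$.

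It remains to bound the entropy, which is at most $\ln d$. Also $\operatorname{tr}h\rho_1-\frac12\le E_N/N\le h_0+\frac12$, so $\operatorname{tr}(h-h_0)\rho_1\le1$. The Gibbs variational principle then gives $S(\rho_1)\le\beta+\ln\operatorname{tr}e^{-\beta(h-h_0)}$. ∎

*Proof of Corollary 8.* A successful test on $l$ copies separates $\sigma^{\otimes l}$ from every mixture of pure tensor powers by at least $2/3$ in norm. Part 1 of Theorem 3 then gives $2l\delta(\sigma)\ge2/3$.

For the upper bound, take $l=\max\{2,\lceil1/\delta(\sigma)\rceil\}$. The two experiments of Section 5 have bounded scores. Their means are equal on every pure state and differ by at least an absolute constant on $\sigma$. A constant number of independent repetitions distinguishes these cases. ∎

## 7 Open Problems

1. Does part 2 of Theorem 2 hold with exponent $1/2$, and with the one-body marginal preserved exactly? The proof loses both in Lemma 11 and in accounting for the boxes removed by conditioning.

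2. Does Theorem 1 hold at the same rate for fully interactive LOCC? Our rounding step already covers such tests. It would suffice to prove Lemma 9 for them.

3. For $l\delta(\sigma)<1$, Theorem 3 places the local distance from $\sigma^{\otimes l}$ to the mixtures of pure tensor powers between constant multiples of $l^2\delta(\sigma)^2$ and $l\delta(\sigma)$. What is its exact order as a function of the spectrum?

## References

[BBD+97] A. Barenco, A. Berthiaume, D. Deutsch, A. Ekert, R. Jozsa and C. Macchiavello. Stabilization of quantum computations by symmetrization. *SIAM J. Comput.* 26, 1997.

[BCY11] F. G. S. L. Brandão, M. Christandl and J. Yard. Faithful squashed entanglement. *Commun. Math. Phys.* 306, 2011.

[BH13] F. G. S. L. Brandão and A. W. Harrow. Quantum de Finetti theorems under local measurements with applications. *STOC*, 2013.

[CCHL21] S. Chen, J. Cotler, H.-Y. Huang and J. Li. Exponential separations between learning with and without quantum memory. *FOCS*, 2021.

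[CD10] J. Chen and A. Drucker. Short multi-prover quantum proofs for SAT without entangled measurements. arXiv:1011.0716.

[CKMR07] M. Christandl, R. König, G. Mitchison and R. Renner. One-and-a-half quantum de Finetti theorems. *Commun. Math. Phys.* 273, 2007.

[DLT02] D. P. DiVincenzo, D. W. Leung and B. M. Terhal. Quantum data hiding. *IEEE Trans. Inf. Theory* 48, 2002.

[Dys62] F. J. Dyson. A Brownian-motion model for the eigenvalues of a random matrix. *J. Math. Phys.* 3, 1962.

[EW02] T. Eggeling and R. F. Werner. Hiding classical data in multipartite quantum states. *Phys. Rev. Lett.* 89, 2002.

[FH91] W. Fulton and J. Harris. *Representation Theory: A First Course.* Springer, 1991.

[Full26] A quantum de Finetti theorem for full LOCC. arXiv:2612.22902.

[GJL+26] W. Gay, F. G. Jeronimo, L. Liu, I. Leigh, P. Wu and H. Xu. PureSuperQMA(exp) = BellPureSymQMA(poly) = QMA via dimension-free bosonic argmax. arXiv:2609.11854.

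[Har23] A. W. Harrow. Approximate orthogonality of permutation operators, with application to quantum information. Preprint, 2023; *Lett. Math. Phys.* 114.

[HM76] R. L. Hudson and G. R. Moody. Locally normal symmetric states and an analogue of de Finetti's theorem. *Z. Wahrsch. Verw. Gebiete* 33, 1976.

[JWX26] F. G. Jeronimo, P. Wu and H. Xu. Optimal quantum de Finetti theorems via argmax rounding. arXiv:2608.02590.

[KR24] J. Kamminga and D. Rudolph. On the complexity of pure-state consistency of local density matrices. arXiv:2411.03096.

[KW01] M. Keyl and R. F. Werner. Estimating the spectrum of a density operator. *Phys. Rev. A* 64, 2001.

[LS15] K. Li and G. Smith. Quantum de Finetti theorem under fully-one-way adaptive measurements. *Phys. Rev. Lett.* 114, 2015.

[Miy26] M. Miyamoto. Near-optimal gap amplification for nonnegative unentangled quantum proofs. arXiv:2608.07986.

[MW05] C. Marriott and J. Watrous. Quantum Arthur–Merlin games. *Comput. Complexity* 14, 2005.

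[OW16] R. O'Donnell and J. Wright. Efficient quantum tomography. *STOC*, 2016.

[Qui68] D. G. Quillen. On the representation of Hermitian forms as sums of squares. *Invent. Math.* 5, 1968.

[Rou20] N. Rougerie. Non linear Schrödinger limit of bosonic ground states, again. *Confluentes Math.* 12, 2020.

[Sei03] R. Seiringer. Ground state asymptotics of a dilute, rotating gas. *J. Phys. A* 36, 2003.

[Unent26] On the power of unentanglement with LOCC measurements. arXiv:2612.27178.
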